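# Gradient-Free Convex Optimization with Many Functional Constraints: Scalar Oracles, Dual Sketching, and the Optimal Depth at Additive Work

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a $d$-dimensional smooth convex stochastic program with $m$ functional constraints when one query returns two values of a single function on a common sample. Known methods for this model use order $md/\varepsilon^2$ queries. Abronin, Gasnikov, and Dvinskikh reach that work in $\mathcal O(\varepsilon^{-1/2})$ sequential rounds and conjecture that the optimal work is $\widetilde\Theta((d+m)/\varepsilon^2)$. We prove this additive law for smooth problems, without a Slater condition, and determine how many rounds it requires.

The answer depends on the boundary of the known domain. On a Euclidean ball, and on any domain with a comparably smooth boundary, optimal work and the optimal depth $\widetilde\Theta(\varepsilon^{-1/2})$ are attained together. On general convex domains they are incompatible, and the depth at optimal work is $\widetilde\Theta(\varepsilon^{-2/3})$. Below that depth the work becomes multiplicative: $\widetilde\Omega(md\,\varepsilon^{8/3})$ queries are necessary in high dimension, even for affine functions observed without noise.

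The algorithm preconditions an implicit primal–dual step by a noisy sketch of the constraint Jacobian. The lower bound uses a domain whose thin directions look Gaussian in every low-dimensional sketch.

**Keywords:** stochastic optimization; zeroth-order oracle; functional constraints; parallel complexity; sketching; lower bounds.

## 1 Introduction

We consider the stochastic convex program

$$\min_{x\in X}\ \underbrace{f_0(x):=\mathbb E F_0(x,\xi)}_{\text{objective}}\quad\text{subject to}\quad\underbrace{f_i(x):=\mathbb E F_i(x,\xi)\le0}_{\text{separately observed constraints}},\qquad i=1,\dots,m,\tag{1}$$

where $X\subset\mathbb R^d$ is a known compact convex set. A query names one index $i$ and two points, and returns the values of $F_i$ at both points on one fresh sample. The *work* is the number of queries. The *depth* is the number of rounds in which they are issued.

The method of [Nguyen, Balasubramanian, 2023] has work $\mathcal O(md/\varepsilon^2)$. The method PB–ACGD-S of [Abronin et al., 2026], which builds on [Zhang, Lan, 2025], has depth $\mathcal O(\varepsilon^{-1/2})$ on smooth problems. Each of its $\widetilde{\mathcal O}(d/\varepsilon^2)$ calls evaluates all the constraints, so its scalar work is again of order $md/\varepsilon^2$. Those authors conjecture that the optimal scalar work is $\widetilde\Theta((d+m)/\varepsilon^2)$, and they leave lower bounds on depth open. The two questions are linked: a method saves work by finding out which constraints matter, and finding out takes rounds.

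We determine the number of rounds. Let $M$, $L$, $D$, and $\sigma$ denote the Lipschitz, smoothness, diameter, and noise bounds, and put $\kappa=MD/\varepsilon$. Suppose that $X$ is the sum of a convex set and a ball of radius $r\ge0$. Theorem 1 gives

$$Q=\widetilde{\mathcal O}\Big((d+m)\kappa^2+\frac{m\sigma^2}{\varepsilon^2}\Big),\qquad N_{\rm seq}=\widetilde{\mathcal O}\Big(\sqrt{\frac{LD^2}{\varepsilon}}+\min\Big\{\sqrt{\frac{\kappa D}{r}},\ \kappa^{2/3},\ \sqrt m\Big\}\Big).\tag{2}$$

On a ball this keeps the depth of PB–ACGD-S and divides its scalar work by a factor of order $\min\{d,m\}$. Both bounds are then optimal up to logarithms. Theorem 2 shows that on general domains the term $\kappa^{2/3}$ cannot be reduced unless the work rises to $md/\mathrm{poly}(\kappa)$.

Additive work in sequential models goes back to sublinear algorithms for matrix games [Grigoriadis, Khachiyan, 1995, Clarkson et al., 2012]. It also appears in multi-distribution learning [Haghtalab et al., 2022], where $\widetilde{\mathcal O}(\sqrt m)$ sampling rounds suffice [Haghtalab et al., 2025]. From the last work we take the idea of sampling according to caps on the dual weights.

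The exponent $2/3$ is known for the number of passes needed to minimize a maximum of exactly observed functions [Carmon et al., 2021]. It is also the exponent for matrix–vector products in matrix games [Karmarkar et al., 2026, Wu, Fang, 2026]. These results count individual passes or products. A round in our model may contain polynomially many of them, so their lower bounds do not apply, and on a ball we go below that exponent.

The outer method is an accelerated hybrid proximal extragradient scheme [Solodov, Svaiter, 1999] with the momentum damping of [Carmon et al., 2022]. Implicit steps with an approximate matrix are used in [Karmarkar et al., 2026]. Iterative refinement through a random projection is used in [Zhang et al., 2013, Pilanci, Wainwright, 2016].

The new algorithmic point is that a short implicit step needs only a coarse sketch of the Jacobian, whose cost per constraint does not depend on $d$. At depth $\kappa^{1/2}$, a fresh noisy sketch in every phase fits within the statistical budget. The lower bound constructs a domain on which no choice of sketches helps.

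## 2 Problem, accuracy criterion, and oracle model

Unmarked norms are Euclidean, and $B_2^d$ is the unit ball. The letters $c$ and $C$ denote positive universal constants. The notation $\widetilde{\mathcal O}$ hides powers of $\Lambda:=\lceil C\log(2md\kappa/\beta)\rceil$, where $\beta$ is the failure probability.

### 2.1 Basic assumptions

**Assumption 1 (Regularity).** The set $X$ has diameter at most $D$, and (1) is feasible, with optimal value $f_0^\star$. On $X+2DB_2^d$, for $i=0,\dots,m$:

- $f_i$ is convex;
- $F_i(\cdot,\xi)$ is almost surely $M$-Lipschitz with an $L$-Lipschitz gradient;
- $F_i(x,\xi)-f_i(x)$ is $\sigma$-sub-Gaussian.

The constants are known, $\varepsilon\le MD$, and $L\le M^2/\varepsilon$.

The enlarged oracle domain is also assumed for PB–ACGD-S. We fix a known representation $X=X_0+rB_2^d$ with $X_0$ compact and convex. The choice $r=0$ is always possible, and a ball of diameter $D$ allows $r=D/2$.

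**Definition 1 (Accuracy).** A point $x\in X$ is an $\varepsilon$-solution if $f_0(x)\le f_0^\star+\varepsilon$ and $f_i(x)\le\varepsilon$ for all $i\ge1$.

### 2.2 Oracle and accounting

**Definition 2 (Paired scalar oracle).** A query $(i,x^+,x^-)$ draws a fresh $\xi$ and returns $F_i(x^+,\xi)$ and $F_i(x^-,\xi)$.

The queries of a round may depend only on earlier rounds and on internal randomness. We write $Q$ for the worst-case number of queries and $N_{\rm seq}$ for the worst-case number of rounds. Computation between rounds is not charged. In our method it consists of solving explicit convex or convex–concave problems.

## 3 Reduction to feasibility and scalar estimators

### 3.1 Rows and parameters

In Sections 3–5 we rescale so that $M=D=1$. Put $\Lambda_0=1+\log(m+3)$ and $\tau=\varepsilon/(216\Lambda_0)$. Let $k$ be the least integer with $k\ge\max\{2,\sqrt{2L/\tau}\}$ that satisfies at least one of

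$$\text{(I)}\ \ k\ge(2/\tau)^{2/3},\qquad\text{(II)}\ \ k\ge\sqrt{m+3},\qquad\text{(III)}\ \ k\ge\sqrt{2/(r\tau)}.$$

The first condition that holds is called the *regime*. Note that $k=\mathcal O(1/\tau)$.

For a level $\lambda$, form the vector of *rows* $g=(g_1,\dots,g_n)$, $n\le m+3$. It consists of $f_0-\lambda$, the constraints, and the zero function. In regime III we also include the known row

$$g_X(x)=\sqrt{\operatorname{dist}(x,X_0)^2+3r^2}-2r.$$

Up to an additive constant, $g_X(x)$ is the distance from $(x,\sqrt3r)$ to $X_0\times\{0\}$. Hence it is convex and $1$-Lipschitz with a $(1/r)$-Lipschitz gradient. It is nonpositive on $X$, and $\operatorname{dist}(x,X)\le2[g_X(x)]_+$.

In every regime, all rows have $(k^2\tau/2)$-Lipschitz gradients. One round of preprocessing ensures $|g_i|\le6$ on $X+B_2^d$ (Appendix A.6). We set $Z=X$ in regimes I and II, and $Z=\mathbb R^d$ in regime III. The remaining parameters are

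$$\delta=k^{-1/2},\qquad\eta_{\max}=\frac2{k\tau},\qquad\theta=\frac c\Lambda\le\frac1{200},\qquad\rho=\frac{\theta\delta}{\eta_{\max}},\qquad W=\frac{d+m+m\sigma^2}{k\tau^2}.\tag{3}$$

Each phase of the method will have work $\widetilde{\mathcal O}(W)$.

### 3.2 Directional observations

Fix a center $\underline x\in X+B_2^d$. Let $J$ be the Jacobian of $g$ at $\underline x$, with rows $J_i$, and put $\ell(v)=g(\underline x)+J(v-\underline x)$. Up to a negligible change in law (Appendix A.1), one query gives an observation $Y_i(u)$ with

$$\mathbb EY_i(u)=\langle J_i,u\rangle,\qquad|Y_i(u)|\le2\|u\|.$$

If $u$ is uniform on the sphere of radius $\sqrt d$, then $Y_i(u)$ is $C$-sub-Gaussian. We call such a $u$ a *random direction*. Known rows are evaluated exactly.

**Lemma 1 (One-round estimators).** *For $z\in\mathbb R^d$ and $e\in\mathbb R^n$, one round of work $\widetilde{\mathcal O}(W)$ gives independent unbiased estimates that satisfy, with probability at least $1-\exp(-\Lambda)$,*

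$$\|\widehat g-g(\underline x)\|_\infty\le\rho,\qquad\|\widehat{Jz}-Jz\|_\infty\le\rho\|z\|,\qquad\|\widehat{J^\top e}-J^\top e\|\le\rho\|e\|_1.\tag{4}$$

*The coordinates of the first two errors are sub-Gaussian with parameters $\rho$ and $\rho\|z\|$. The third error has second moment at most $\rho^2\|e\|_1^2$.*

We write $\widehat\ell(v)=\widehat g+\widehat{J(v-\underline x)}$. Every occurrence of these estimates uses fresh queries.

## 4 An accelerated method with short implicit steps

### 4.1 The implicit step and its residual

Let $\Delta$ be the simplex in $\mathbb R^n$. Given $v_-\in X$, a strictly positive $p\in\Delta$, and $\eta\le\eta_{\max}$, let $(v^\star_\eta,y^\star_\eta)$ be the saddle point on $Z\times\Delta$ of

$$\mathcal L_\eta(v,y)=\tfrac12\|v-v_-\|^2+\eta\langle y,\ell(v)\rangle-\mathrm{KL}(y\|p).$$

Put $H(y,y')^2=\sum_i(\sqrt{y_i}-\sqrt{y_i'})^2$. We measure distances between pairs by $(\|v-v'\|^2+H(y,y')^2)^{1/2}$. The *length* of the step is the distance from $(v_-,p)$ to $(v^\star_\eta,y^\star_\eta)$.

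For a candidate $(v,y)\in Z\times\Delta$, define

$$G_1(u)=\log\textstyle\sum_ip_i\exp(u_i)-\langle y,u\rangle+\mathrm{KL}(y\|p),$$
$$G_2(s)=\max_{v'\in Z}\big\{\langle s,v-v'\rangle+\tfrac12\|v-v_-\|^2-\tfrac12\|v'-v_-\|^2\big\},$$
$$\operatorname{res}_\eta(v,y)=\sqrt{2G_1(\eta\ell(v))}+\sqrt{2G_2(\eta J^\top y)}.$$

**Lemma 2 (Residual).** *The function $\sqrt{2G_1}$ is $1$-Lipschitz in $\ell_\infty$, and $\sqrt{2G_2}$ is $1$-Lipschitz in $\ell_2$. The duality gap of $(v,y)$ is at most $\operatorname{res}_\eta^2/2$, and its distance to the saddle point is at most $\operatorname{res}_\eta$.*

**Proposition 1 (Short steps can be computed).** *There is a procedure $\mathrm{Solve}(\eta)$ of depth $\mathcal O(\Lambda)$ and work $\widetilde{\mathcal O}(W)$ that either fails or returns $(v,y)\in Z\times\Delta$ with $\|v-v_-\|\le1$. With probability at least $1-C\Lambda^2\exp(-\Lambda)$:*

*(a) a returned pair has $\operatorname{res}_\eta\le\delta/4$;*

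*(b) if the step has length at most $\delta$, a pair is returned.*

The procedure is described in Section 5.

### 4.2 Algorithm

**Algorithm 1** Accelerated feasibility method

*Input:* rows $g$ and a point $x_0\in X$. Set $v_0=x_0$, $A_0=0$, $U_0=0\in\mathbb R^n$, and $T_{\max}=\lceil600k\Lambda_0\rceil$.

**For** $t=1,\dots,T_{\max}$, as long as $A_{t-1}<1/\tau$:

1. Let $\bar\eta_t>0$ solve $k^2\tau\bar\eta_t^2=A_{t-1}+\bar\eta_t$. Use the center $\underline x_t=(A_{t-1}x_{t-1}+\bar\eta_tv_{t-1})/(A_{t-1}+\bar\eta_t)$, the point $v_-=v_{t-1}$, and $p\propto\exp(U_{t-1})$.
2. Call $\mathrm{Solve}(\bar\eta_t)$. If it returns a pair, set $\eta_t=\bar\eta_t$ and call the phase *full*.
3. Otherwise bisect $[0,\bar\eta_t]$ down to length at most $\delta/40$. Keep a lower endpoint at which a pair was returned and an upper endpoint at which the call failed. At $0$ use the pair $(v_-,p)$. Let $\eta_t$ be the final lower endpoint.
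4. With the pair $(\widetilde v_t,\widetilde y_t)$ obtained at $\eta_t$, update
$$A_t=A_{t-1}+\eta_t,\qquad A_tx_t=A_{t-1}x_{t-1}+\eta_t\widetilde v_t,$$
$$U_t=U_{t-1}+\eta_t\widehat\ell(\widetilde v_t),\qquad v_t=\Pi_X\big(v_{t-1}-\eta_t\widehat{J^\top\widetilde y_t}\big).$$
If $A_t=0$, keep $x_t=x_0$.

*Output:* the projection of the last $x_t$ onto $X$.

All centers lie in $X+B_2^d$, and $\bar\eta_t\le1/(k^2\tau)+\sqrt{A_{t-1}/(k^2\tau)}\le\eta_{\max}$.

**Proposition 2 (Feasibility guarantee).** *If some $x^\star\in X$ satisfies $g(x^\star)\le0$, then with probability at least $3/4$ the output satisfies $\max_ig_i\le\varepsilon/8$.*

## 5 Short steps via capped multipliers and dual sketching

### 5.1 Caps and models

A short step cannot increase any multiplier by much, so we restrict it to $\Delta_w=\{y\in\Delta:y\le w\}$.

- In regime I, draw $u^0=\eta\widehat\ell(v_-)$, and set $y^0_i\propto p_i\exp(u^0_i)$ and $w=55y^0$.
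- In regimes II and III, set $y^0=p$ and $w_i=2p_i+8/k$.

Define the norm

$$|e|=\max\Big\{\|e\|_1,\ \big(\textstyle\sum_ie_i^2/w_i\big)^{1/2}\Big\}.$$

In regimes I and II we build a matrix $\widetilde J\in\mathbb R^{n\times d}$. Its row $i$ is the mean of $\lceil Nw_i\rceil$ vectors $Y_i(u)u$ with independent random directions $u$, where $N=\lceil C\eta_{\max}^2(n+d\Lambda^3)\rceil$.

In regime III this would be too expensive. We draw only $d'=\lceil C\eta_{\max}^2\Lambda^3\rceil$ random directions $u_1,\dots,u_{d'}$, shared by all rows. The sketch $S\in\mathbb R^{d'\times n}$ is defined by letting $\sqrt{d'}\,S_{li}$ be the mean of $\lceil d'w_i\rceil$ observations $Y_i(u_l)$.

**Lemma 3 (Models).** *Each model costs one round and work $\widetilde{\mathcal O}(W)$. With probability at least $3/4$, it satisfies the corresponding inequality for all $e\in\mathbb R^n$:*

$$\eta\|(\widetilde J-J)^\top e\|\le|e|/8,\qquad\qquad\eta\,\big|\|Se\|-\|J^\top e\|\big|\le|e|/50.\tag{5}$$

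### 5.2 Defect correction

The model serves only as a preconditioner. Its error is measured and corrected for $j=0,\dots,j_0=\lceil C\Lambda\rceil$. Write $z^j=v^{j+1}-v^j$ and $e^j=y^{j+1}-y^j$.

*Regimes I and II.* Start from $v^0=v_-$, $s^0=\eta\widehat{J^\top y^0}$, and $u^0=\eta\widehat\ell(v_-)$, reusing the earlier $u^0$ in regime I. Let $(v^{j+1},y^{j+1})$ be the saddle point on $X\times\Delta_w$ of

$$\tfrac12\|v-v_-\|^2+\langle s^j,v\rangle+\eta\langle y-y^j,\widetilde J(v-v^j)\rangle+\langle u^j,y\rangle-\mathrm{KL}(y\|p).\tag{6}$$

Then set $s^{j+1}=s^j+\eta\widehat{J^\top e^j}$ and $u^{j+1}=u^j+\eta\widehat{Jz^j}$.

*Regime III.* Since $Z=\mathbb R^d$, the primal variable can be eliminated. The curvature of the dual problem then depends on $J$ only through the norms $\|J^\top e\|$, which the sketch preserves. Start from $v^0=v_--\eta\widehat{J^\top y^0}$ and $u^0=\eta\widehat\ell(v^0)$, and iterate

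$$\begin{gathered}y^{j+1}=\arg\max_{y\in\Delta_w}\big\{\langle u^j,y\rangle-\tfrac{\eta^2}2\|S(y-y^j)\|^2-\mathrm{KL}(y\|p)\big\},\\ v^{j+1}=v^j-\eta\widehat{J^\top e^j},\qquad u^{j+1}=u^j+\eta\widehat{Jz^j}.\end{gathered}\tag{7}$$

This loop is run twice with the same sketch and caps. The second run starts from the last multiplier of the first.

*Acceptance.* The last pair is accepted if $\|v-v_-\|\le1$ and its residual, computed from fresh estimates, is at most $\delta/5$. The procedure $\mathrm{Solve}(\eta)$ runs $\Lambda$ independent copies in parallel and returns any accepted pair.

### 5.3 Work and depth

**Theorem 1 (Additive work at low depth).** *Under Assumption 1, bisection over $\lambda$ with Algorithm 1 returns an $\varepsilon$-solution with probability at least $1-\beta$. In the original units, its work and depth satisfy (2).*

## 6 Oracle lower bounds and sharpness

### 6.1 Multiplicative work below depth $\kappa^{2/3}$

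**Theorem 2 (Work–depth lower bound).** *Let $K\ge1$, $m\ge2K$, and $d\ge CK^3\log(2K)\log(2md)$. There is a centrally symmetric convex body $X\subseteq B_2^d$ with the following property.*

*Let $\varepsilon\le1/(100K^{3/2})$. Suppose that a randomized algorithm of depth $K$, which knows $X$, finds an $\varepsilon$-solution with probability at least $1/2$ whenever all the $F_i$ are deterministic, affine, and $6$-Lipschitz and the origin is strictly feasible. Then*

$$Q\ge\frac{c\,md}{K^4\log(2K)}.$$

On these instances, $(m+1)(d+1)$ queries in a single round suffice. Thus, up to a factor polynomial in $K$, the first $c\kappa^{2/3}$ rounds save no work.

The hard instance hides a chain of $K$ constraints among random ones. In the usual chain, consecutive constraints have correlated slopes, and a shared sketch would expose them. We cancel the correlation by adding *masks*, which are vectors along which $X$ is thin. The next lemma supplies masks that look Gaussian in every sketch.

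**Lemma 4 (Masks).** *Let $0<\omega\le1/2$, and let $q\ge\log(d/\omega)$ be an integer with $q\log(1/\omega)\le cd$. There is a finite set $\mathcal C\subset2\sqrt d\,B_2^d$ with $\log|\mathcal C|\le Cq\log(1/\omega)$ and the following property. Let*

$$\mu=\sqrt{1-\omega^2}\,\chi+\omega\nu,\qquad\chi\sim\mathrm{Unif}(\mathcal C),\quad\nu\sim N(0,I_d)\ \text{independent}.\tag{8}$$

*For every subspace $V$ of dimension at most $2q$, the density of the projection $P_V\mu$ is at least $1-\omega$ times the standard Gaussian density on $\{z\in V:\|z\|^2\le16q\}$.*

### 6.2 Sharpness

The next proposition collects standard lower bounds [Duchi et al., 2015, Nemirovski, 1994, Diakonikolas, Guzmán, 2020] in the form needed here.

**Proposition 3.** *Let $X$ be a ball of diameter $D$, and let $\sigma=MD$ and $\kappa\ge C$. Every algorithm with failure probability at most $c$ satisfies:*

*(a) $Q=\widetilde\Omega((d+m)\kappa^2)$;*

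*(b) $N_{\rm seq}\ge c\sqrt{LD^2/\varepsilon}-1$, provided that $d\ge C(LD^2/\varepsilon)^{3/2}\log(dQ)$.*

**Corollary 1 (Optimal depth at optimal work).** *Let $\sigma=MD$ and $M/D\le L\le M^2/\varepsilon$. Let $m,d\ge\kappa^5$ be polynomially bounded in $\kappa$. The optimal work is $\widetilde\Theta((d+m)\kappa^2)$. The least depth at which it can be attained is*

$$\widetilde\Theta\big(\sqrt{LD^2/\varepsilon}\big)\ \text{ on a ball},\qquad\widetilde\Theta\big(\sqrt{LD^2/\varepsilon}+\kappa^{2/3}\big)\ \text{ in the worst case over }X.$$

Indeed, Theorem 1 gives the upper bounds. With $K=\lfloor c\kappa^{2/3}\rfloor$, Theorem 2 forces work $\widetilde\Omega(md/\kappa^{8/3})\ge\widetilde\Omega((d+m)\kappa^{7/3})$. Proposition 3 gives the other lower bounds.

**Table 1.** Scalar work and depth for $L=M/D$ and $\sigma=MD$ in high dimension. Logarithmic and Slater factors are omitted.

| Result | Domain | Work | Depth |
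|---|---|---|---|
| PB–ACGD-S, simulated componentwise | any | $md\kappa^2$ | $\kappa^{1/2}$ |
| Theorem 1 | ball | $(d+m)\kappa^2$, optimal | $\kappa^{1/2}$, optimal |
| Theorem 1 | any | $(d+m)\kappa^2$, optimal | $\kappa^{2/3}$, optimal at this work |
| Theorem 2 | worst case | at least $md/\kappa^{8/3}$ | any depth up to $c\kappa^{2/3}$ |

## 7 Conclusion

For smooth problems, the dimension and the number of constraints contribute additively to the scalar work. On a domain with a smooth boundary, this saving costs only logarithmic factors in depth. On a general domain it raises the depth from $\varepsilon^{-1/2}$ to $\varepsilon^{-2/3}$, and a shallower method must pay a multiplicative price. The shape of the domain therefore affects the parallel oracle complexity even though the domain is fully known.

## A Proofs and technical details

We use the following consequence of symmetrization and the Khintchine–Kahane inequality [Ledoux, Talagrand, 1991]. For i.i.d. Euclidean vectors $\Xi_j$ and $a\ge2$,

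$$\Big\|N^{-1/2}\textstyle\sum_{j\le N}(\Xi_j-\mathbb E\Xi_j)\Big\|_{L_a}\le C\sqrt a\,\|\Xi_1\|_{L_a}.\tag{9}$$

### A.1 Finite differences and proof of Lemma 1

*Proof.* Query the pair $(\underline x+\gamma u/\|u\|,\underline x)$ and form the difference quotient. Add an independent variable uniform on $[-d^{-1/2},d^{-1/2}]$, and multiply by $\|u\|$. Define $Y_i(u)$ in the same way, with the quotient replaced by the directional derivative of $F_i(\cdot,\xi)$.

The quotient and the derivative differ by at most $L\gamma/2$. Hence the two observations are within $L\gamma\sqrt d/4$ in total variation. For $\gamma\le\min\{1,\beta/(LQ\sqrt d)\}$, the real execution can be coupled with the execution that uses $Y_i(u)$, except with probability $\beta/4$. The stated properties of $Y_i(u)$ follow from $\|\nabla F_i\|\le1$ and concentration on the sphere.

For $\widehat g$, average $\lceil C\Lambda\sigma^2/\rho^2\rceil+1$ values per row. For $\widehat{Jz}$, average $\lceil C\Lambda/\rho^2\rceil$ observations $Y_i(z)$ per row. Hoeffding's lemma and a union bound give the claims about these two estimates.

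For $\widehat{J^\top e}$, average $\lceil Cd\Lambda^2/\rho^2\rceil$ copies of $\|e\|_1\operatorname{sign}(e_i)Y_i(u)u$. Here $i$ is drawn with probability $|e_i|/\|e\|_1$, and $u$ is a random direction. Each copy has mean $J^\top e$ and $L_a$ norm at most $C\sqrt{ad}\,\|e\|_1$. Apply (9) with $a=2$, and then with $a=2\Lambda$ together with Markov's inequality.

Finally, $\rho^{-2}=4/(\theta^2k\tau^2)$, which gives the work bound. □

### A.2 Proof of Lemma 2

*Proof.* Each of $G_1,G_2$ is nonnegative and satisfies $G(a+b)\le G(a)+\langle\nabla G(a),b\rangle+\frac12\|b\|^2$ in its norm. Minimizing the right side over $b$ gives $\|\nabla G(a)\|_*\le\sqrt{2G(a)}$. Hence $\sqrt{2G(a+b)}\le\sqrt{2G(a)}+\|b\|$.

The duality gap equals $G_1(\eta\ell(v))+G_2(\eta J^\top y)$, which is at most $\operatorname{res}_\eta^2/2$. It is also at least

$$\mathcal L_\eta(v,y^\star_\eta)-\mathcal L_\eta(v^\star_\eta,y)\ge\tfrac12\|v-v^\star_\eta\|^2+\mathrm{KL}(y\|y^\star_\eta).$$

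Since $\mathrm{KL}\ge H^2$, the distance bound follows. □

### A.3 Proof of Proposition 2

*Proof.* Call a phase *regular* if all its calls satisfy (a) and (b) of Proposition 1. Regularity is decided before the fresh estimates in line 4 are drawn. All phases are regular with probability at least $15/16$. Write $\ell_t$ for the linearization at $\underline x_t$, and put $D_t=\|\widetilde v_t-v_{t-1}\|$.

*Step 1: averaging.* Put $\bar A=A_{t-1}+\bar\eta_t$ and $\widetilde x=(A_{t-1}x_{t-1}+\bar\eta_t\widetilde v_t)/\bar A$. Then $\|\widetilde x-\underline x_t\|=\bar\eta_tD_t/\bar A$. Smoothness, convexity, and the equation for $\bar\eta_t$ give, in every coordinate,

$$\bar Ag(\widetilde x)\le\bar A\ell_t(\widetilde x)+\tfrac14D_t^2\le A_{t-1}g(x_{t-1})+\bar\eta_t\ell_t(\widetilde v_t)+\tfrac14D_t^2.$$

With $\alpha=\eta_t/\bar\eta_t$, we have $A_tx_t=(1-\alpha)A_{t-1}x_{t-1}+\alpha\bar A\widetilde x$. By convexity,

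$$A_tg(x_t)\le A_{t-1}g(x_{t-1})+\eta_t\ell_t(\widetilde v_t)+\tfrac14D_t^2.\tag{10}$$

*Step 2: the two kinds of phase.* A full phase increases $\sqrt{A_t}$ by at least $\bar\eta_t/(2\sqrt{A_t})=1/(2k\sqrt\tau)$. Hence there are at most $2k$ full phases.

In a regular phase that is not full, let $\eta'$ be the final upper endpoint. We have $\|\ell_t(\widetilde v_t)\|_\infty\le9$ and $\|J^\top\widetilde y_t\|\le1$. Lemma 2 therefore gives

$$\operatorname{res}_{\eta'}(\widetilde v_t,\widetilde y_t)\le\delta/4+10\cdot\delta/40=\delta/2.$$

The call at $\eta'$ failed, so that step has length greater than $\delta$. By Lemma 2 and the triangle inequality,

$$D_t^2+H(\widetilde y_t,p)^2\ge\delta^2/4.\tag{11}$$

*Step 3: potential.* Let $\Phi_t=\log\sum_i\exp(U_{t,i})+\frac12\|v_t-x^\star\|^2$. The zero row makes $\Phi_t\ge0$. In a regular phase, take expectations over the fresh estimates only. Jensen's inequality, Lemma 1, and $\|\widetilde v_t-\underline x_t\|\le3$ show that the first term increases on average by at most

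$$\log\textstyle\sum_ip_i\exp(\eta_t\ell_{t,i}(\widetilde v_t))+5\theta^2\delta^2.$$

By the three-point inequality, the second term increases by at most $\psi(\eta_t\widehat{J^\top\widetilde y_t})$, where

$$\psi(s)=\max_{v\in X}\{\langle s,x^\star-v\rangle-\tfrac12\|v-v_{t-1}\|^2\}.$$

The function $\psi$ is $1$-smooth. Since $\ell_t(x^\star)\le0$ and $X\subseteq Z$, the average increase is at most

$$-\min_{v\in Z}\big\{\tfrac12\|v-v_{t-1}\|^2+\eta_t\langle\widetilde y_t,\ell_t(v)\rangle\big\}+\tfrac12\theta^2\delta^2.$$

Apart from the noise terms, the sum of these two bounds equals the duality gap minus $\frac12D_t^2+\mathrm{KL}(\widetilde y_t\|p)$. The gap is at most $\delta^2/32$, and the noise terms total at most $\delta^2/64$. Using (11), we obtain

$$\mathbb E[\Phi_t]-\Phi_{t-1}\le-\tfrac14D_t^2-\frac1{64k}+\frac{\mathbf 1\{t\text{ is full}\}}{16k}.$$

*Step 4: conclusion.* Let $T$ be the number of phases completed before termination or before the first irregular phase. Summation gives

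$$\mathbb E\Big[\Phi_T+\tfrac14\textstyle\sum_{t\le T}D_t^2+\dfrac T{64k}\Big]\le\log n+\tfrac12+\tfrac18\le\Lambda_0.$$

With probability at least $7/8$, the bracket is at most $8\Lambda_0$. In that case $T<T_{\max}$.

Each coordinate of $\sum_{t\le T}\eta_t\ell_t(\widetilde v_t)-U_T$ is a stopped martingale with sub-Gaussian variance proxy at most $10\theta^2\delta^2T_{\max}\le\Lambda_0/6$. With probability at least $15/16$, all these coordinates are at most $\Lambda_0$.

With probability at least $3/4$, both events hold and all phases are regular. Then $A_T\ge1/\tau$, and (10) gives $\max_ig_i(x_T)\le9\Lambda_0\tau$. In regimes I and II, $x_T\in X$. In regime III, the projection moves $x_T$ by at most $18\Lambda_0\tau$. In all cases the output satisfies $\max_ig_i\le27\Lambda_0\tau=\varepsilon/8$. □

### A.4 Proof of Lemma 3

*Proof. Work.* We have $k\eta_{\max}^2=4/(k\tau^2)$ and $\eta_{\max}\ge c$. In regimes I and II, $\sum_iw_i\le Ck$. The work is therefore at most $n+CkN=\widetilde{\mathcal O}(W)$.

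In regime III the work is at most $d'n+d'^2(2+8n/k)$. Here $m+3>k^2$, and $\eta_{\max}\le k$ because $r\le1$. The work is therefore

$$\widetilde{\mathcal O}\big(m\eta_{\max}^2+m\eta_{\max}^4/k\big)=\widetilde{\mathcal O}\big(mk\eta_{\max}^2\big)=\widetilde{\mathcal O}(W).$$

*The matrix $\widetilde J$.* Let $n_i=\lceil Nw_i\rceil$ and $R_i=\sqrt{n_i}(\widetilde J_i-J_i)$. These vectors are independent. By the Cauchy–Schwarz inequality, $\mathbb ER_iR_i^\top\preceq CI$. By (9), $\mathbb E\max_i\|R_i\|^2\le Cd\Lambda^2$.

For independent positive semidefinite $d\times d$ matrices $T_i$, [Tropp, 2016] proves

$$\mathbb E\big\|\textstyle\sum_iT_i\big\|\le2\big\|\sum_i\mathbb ET_i\big\|+C\log(2d)\,\mathbb E\max_i\|T_i\|.$$

Hence $\mathbb E\|\sum_iR_iR_i^\top\|\le C(n+d\Lambda^3)$. Moreover,

$$\|(\widetilde J-J)^\top e\|^2\le\big\|\textstyle\sum_iR_iR_i^\top\big\|\sum_ie_i^2/n_i\le\big\|\sum_iR_iR_i^\top\big\|\,|e|^2/N.$$

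Markov's inequality gives the first part of (5).

*The sketch.* Let $\Gamma$ have rows $u_l/\sqrt{d'}$, and write $S=\Gamma J^\top+E$. For a symmetric set $\mathcal T$, let $\mathsf w(\mathcal T)$ be its Gaussian width. The matrix deviation inequality [Vershynin, 2018, Theorem 9.1.1] gives

$$\mathbb E\sup_{x\in\mathcal T}\big|\|\Gamma x\|-\|x\|\big|\le C\,\mathsf w(\mathcal T)/\sqrt{d'}.$$

For $\mathcal T=\operatorname{conv}\{\pm J_i\}$, the right side is at most $C\sqrt{\Lambda/d'}$.

Now put $n_i=\lceil d'w_i\rceil$ and $E_{li}=\Xi_{li}/\sqrt{d'n_i}$. Given the directions, the variables $\Xi_{li}$ are independent and centered. Applying (9) conditionally and then integrating gives $\|\Xi_{li}\|_{L_a}\le Ca$. Thus $\mathbb E\max_{l,i}|\Xi_{li}|\le C\Lambda$.

Let $\Sigma$ be a $d'\times n$ matrix of independent signs, and let $\mathcal T'=\{(e_i/\sqrt{n_i})_i:|e|\le1\}$. Symmetrization and the contraction principle give

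$$\mathbb E\sup_{|e|\le1}\|Ee\|\le\frac{C\Lambda}{\sqrt{d'}}\,\mathbb E\sup_{x\in\mathcal T'}\|\Sigma x\|.$$

By Chevet's inequality [Vershynin, 2018, Theorem 8.7.1], the last expectation is at most $C(\sqrt{d'}\sup_{\mathcal T'}\|x\|+\mathsf w(\mathcal T'))$. On $\mathcal T'$ we have $\|x\|\le1/\sqrt{d'}$ and $\|x\|_1\le1$, so this is at most $C\sqrt\Lambda$.

The total expected error is at most $C\Lambda^{3/2}/\sqrt{d'}$. Markov's inequality gives the second part of (5). □

### A.5 Proof of Proposition 1

*Proof.* Assume that all $\mathcal O(\Lambda^2)$ estimates satisfy (4) and that at least one copy has a model satisfying (5). This has the required probability. Recall that $\eta\rho\le\theta\delta$.

By Lemma 2, the estimated residual of a pair with $\|v-v_-\|\le1$ is within $5\theta\delta\le\delta/20$ of the true residual. This proves (a). For (b), assume that the step $(v^\star,y^\star)$ has length at most $\delta$, and consider a copy with a good model.

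*Step 1: monotonicity.* Let $\phi$ be $\frac12\|\cdot-v_-\|^2$ restricted to $Z$, and let $h$ be $\mathrm{KL}(\cdot\|p)$ restricted to $\Delta_w$. Subgradients of $\phi$ are $1$-strongly monotone. For $u\in\partial h(y)$ and $u'\in\partial h(y')$,

$$\langle u-u',y-y'\rangle\ge\sum_i(y_i-y_i')\log\frac{y_i}{y_i'}\ge\max\{|y-y'|^2,\ 4H(y,y')^2\}.\tag{12}$$

This uses Pinsker's inequality and two scalar bounds: $(a-b)\log(a/b)$ is at least $(a-b)^2/\max\{a,b\}$ and at least $4(\sqrt a-\sqrt b)^2$. On $\Delta_w$ we also have $|y-y'|\le2$ and $\|y-y'\|_1\le2H(y,y')$.

The point $y^\star$ belongs to $\Delta_w$. In regimes II and III, $H(y,p)<2\delta$ implies $y_i<(\sqrt{p_i}+2\delta)^2\le w_i$. In regime I we have $\eta\delta\le1$, so $\|\eta\ell(v^\star)-u^0\|_\infty\le2$ and $y^\star\le\exp(4)y^0\le w$.

*Step 2: accurate pairs are accepted.* Say that $(v,y)$ is *$\alpha$-accurate* if there are $-\widetilde s\in\partial\phi(v)$ and $\widetilde u\in\partial h(y)$ with

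$$\|\widetilde s-\eta J^\top y\|\le\alpha,\qquad\|\widetilde u-\eta\ell(v)\|_\infty\le\alpha.$$

The pair $(v^\star,y^\star)$ is $0$-accurate. Add the monotonicity inequalities for the two pairs. The terms containing $J$ cancel, and the remaining right side is at most $\alpha(\|v-v^\star\|+2H(y,y^\star))$. Thus

$$\|v-v^\star\|^2+4H(y,y^\star)^2\le2\alpha^2.\tag{13}$$

Let $\alpha=\delta/20$. Then $\|v-v_-\|\le1.1\delta\le1$. We claim that $y$ maximizes $\langle\widetilde u,\cdot\rangle-\mathrm{KL}(\cdot\|p)$ over all of $\Delta$. In regimes II and III, $H(y,p)<2\delta$, so no cap is active. In regime I, $\|\widetilde u-u^0\|_\infty\le2$, so the uncapped maximizer lies in $\Delta_w$.

Hence $G_1(\widetilde u)=G_2(\widetilde s)=0$. Lemma 2 gives $\operatorname{res}_\eta\le\delta/10$, and the pair is accepted. It remains to show that the last pair is $\delta/20$-accurate.

*Step 3: regimes I and II.* Put $\widetilde s^j=s^j+\eta\widetilde J^\top e^j$ and $\widetilde u^j=u^j+\eta\widetilde Jz^j$. Optimality in (6) means $-\widetilde s^j\in\partial\phi(v^{j+1})$ and $\widetilde u^j\in\partial h(y^{j+1})$. By (4) and (5),

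$$\|s^{j+1}-\widetilde s^j\|\le\tfrac14|e^j|,\qquad\langle u^{j+1}-\widetilde u^j,e\rangle\le\tfrac14\|z^j\|\,|e|\quad\text{for all }e.$$

Let $N_j^2=\|z^j\|^2+|e^j|^2$. In the monotonicity inequalities for consecutive iterates, the terms containing $\widetilde J$ cancel. We obtain

$$N_{j+1}^2\le-\langle s^{j+1}-\widetilde s^j,z^{j+1}\rangle+\langle u^{j+1}-\widetilde u^j,e^{j+1}\rangle\le\tfrac14N_jN_{j+1}.$$

Hence $N_j\le3\cdot4^{-j}$. Since $\|\widetilde J_i\|\le2d$, at $j=j_0$ both $\|s^{j+1}-\widetilde s^j\|$ and $\|u^{j+1}-\widetilde u^j\|_\infty$ are at most $\delta/40$.

Always $\|z^j\|\le1$ and $\|e^j\|_1\le2$. The accumulated estimation errors in $s^{j_0+1}$ and $u^{j_0+1}$ are therefore at most $Cj_0\theta\delta\le\delta/40$. The last pair is $\delta/20$-accurate.

*Step 4: contraction in regime III.* Put $B=\eta J^\top$, $\widetilde B=\eta S$, and $N(e)^2=\|Be\|^2+|e|^2$. By (5),

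$$\big|\|\widetilde Be\|^2-\|Be\|^2\big|\le N(e)^2/25.$$

Polarization gives $|\langle\widetilde Be,\widetilde Be'\rangle-\langle Be,Be'\rangle|\le\frac2{25}N(e)N(e')$.

Optimality in (7) means $\widetilde u^j:=u^j-\widetilde B^\top\widetilde Be^j\in\partial h(y^{j+1})$. By (4),

$$z^j=-Be^j+\xi^j,\qquad u^{j+1}=u^j+B^\top z^j+\zeta^j,$$

where $\|\xi^j\|\le\theta\delta\|e^j\|_1$ and $\|\zeta^j\|_\infty\le\theta\delta\|z^j\|$. In particular, $\|z^j\|\le2N(e^j)$. Since

$$u^{j+1}-\widetilde u^j=(\widetilde B^\top\widetilde B-B^\top B)e^j+B^\top\xi^j+\zeta^j,$$

we have, for every $e$,

$$\langle u^{j+1}-\widetilde u^j,e\rangle\le\big(\tfrac2{25}+3\theta\big)N(e^j)N(e).\tag{14}$$

Inequality (12) gives $|e^{j+1}|^2+\|\widetilde Be^{j+1}\|^2\le\langle u^{j+1}-\widetilde u^j,e^{j+1}\rangle$. The left side is at least $\frac{24}{25}N(e^{j+1})^2$. Therefore $N(e^{j+1})\le N(e^j)/4$.

*Step 5: accuracy in regime III.* For either run, let $R=\|B(y^0-y^\star)\|$. Since $v^\star=v_--By^\star$, we have $\|v^0-v^\star\|\le R+1$. Moreover,

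$$u^0-\eta\ell(v^\star)=B^\top(v^0-v^\star)+\zeta,\qquad\|\zeta\|_\infty\le\theta\delta(R+5).$$

Let $a=\|\widetilde B(y^1-y^\star)\|$. The inequality $\langle\widetilde u^0-\eta\ell(v^\star),y^1-y^\star\rangle\ge0$ and (5) yield

$$a^2\le(R+1)a+(R+1)(a+1)+2\theta(R+5).$$

Hence $N(e^0)\le C(R+1)$, and Step 4 gives $\sum_j\|z^j\|\le C(R+1)$.

At the last pair take $\widetilde s=v_--v$ and $\widetilde u=\widetilde u^{j_0}$. The error of $\widetilde s$ is at most $Cj_0\theta\delta\le\delta/20$. Signed coordinate vectors satisfy $N(e)\le2k$. Thus, for $R\le3\sqrt k$, (14) gives $\|u^{j_0+1}-\widetilde u\|_\infty\le\delta/40$. The error of $\widetilde u$ is then at most

$$C\theta\delta(R+1)+\delta/40.$$

In the first run, $R\le\eta\|p-y^\star\|_1\le2\eta\delta\le2\sqrt k$. Its last pair is therefore $1$-accurate, and (13) gives $\|B(y-y^\star)\|\le1+\|v-v^\star\|\le3$. The second run starts with $R\le3$ and ends with a $\delta/20$-accurate pair. □

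### A.6 Proof of Theorem 1

*Proof.* Estimate all the values $f_i(x_0)$ to within $1$. Discard the constraints whose estimates are at most $-3$, since they are negative throughout $X$. If $\widehat f$ estimates $f_0(x_0)$, then $f_0^\star\in[\widehat f-2,\widehat f+2]$. We use levels $\lambda\in[\widehat f-3,\widehat f+2]$. Feasibility and Lipschitz continuity now give $|g_i|\le6$ on $X+B_2^d$.

To test a level, run $\Lambda$ copies of Algorithm 1 and estimate all rows at each output to within $\varepsilon/8$. Accept if some output has all estimates at most $\varepsilon/4$.

By Proposition 2 and a union bound, the following two statements hold throughout the bisection, except with probability $\beta/2$. Every tested level $\lambda\ge f_0^\star$ is accepted. Every accepted output satisfies $\max_ig_i\le3\varepsilon/8$. After $\mathcal O(\Lambda)$ tests we have an accepted level $\lambda\le f_0^\star+\varepsilon/2$, and its output is an $\varepsilon$-solution. The coupling in Appendix A.1 adds $\beta/4$ to the failure probability.

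A run has $\mathcal O(k\Lambda)$ phases, each with $\mathcal O(\Lambda)$ calls to Solve. The total depth is $\mathcal O(k\Lambda^4)$, and the total work is $\widetilde{\mathcal O}(kW)$. The definitions of $k$ and $W$ give (2). □

### A.7 Proof of Lemma 4

*Proof.* Let $\mathcal C$ consist of $N$ independent standard Gaussian vectors. For admissible $V$ and $z$, put

$$\varphi_{V,z}(\chi)=\exp\big(-\|z-\sqrt{1-\omega^2}P_V\chi\|^2/(2\omega^2)\big)\in[0,1].$$

For Gaussian $\chi$, its mean is $\omega^{\dim V}\exp(-\|z\|^2/2)\ge\omega^{2q}\exp(-8q)$. The density ratio in the lemma is the average of $\varphi_{V,z}$ over $\mathcal C$ divided by this mean.

The superlevel sets of these functions are defined by quadratic inequalities, so they form a class of VC dimension at most $(d+1)^2$. The uniform law of large numbers [Vershynin, 2018, Theorem 8.3.23] bounds the expected uniform deviation of their empirical probabilities by $Cd/\sqrt N$. Integration over the levels gives the same bound for the averages of $\varphi_{V,z}$.

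Take $N=\lceil(Cd\,\omega^{-2q-1}\exp(8q))^2\rceil$. With probability at least $1/2$, all the ratios are at least $1-\omega$. Also $\log N\le Cq\log(1/\omega)$. The probability that some point has norm above $2\sqrt d$ is at most $N\exp(-d/2)<1/2$. □

### A.8 Proof of Theorem 2

*Proof.* Put $\omega=1/(100K^{3/2})$ and $q=\lfloor c_1d/(K^3\log(2K))\rfloor$, where $c_1$ is a small universal constant. The assumption on $d$ gives $q\ge\log(d/\omega)+\log(300m)$. Take $\mathcal C$ from Lemma 4 and define

$$X=\{x\in B_2^d:\ |\langle\chi,x\rangle|\le\omega\sqrt d\ \text{ for all }\chi\in\mathcal C\}.$$

*Step 1: the random instance.* Let

$$f_0(x)=-\langle b_0,x\rangle/\sqrt d,\qquad f_i(x)=\langle a_i-b_i,x\rangle/\sqrt d-\omega.$$

Put $\pi(0)=0$, and choose distinct $\pi(1),\dots,\pi(K)\in\{1,\dots,m\}$ uniformly at random. For $t=1,\dots,K$, set

$$b_{\pi(t-1)}=(w_t+\mu_t)/\sqrt2,\qquad a_{\pi(t)}=(w_t-\mu_t)/\sqrt2.$$

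Here $w_t$ is standard Gaussian and $\mu_t$ is a mask (8). All other $a_i,b_i$ are standard Gaussian, and all these choices are independent. Call the resulting law $P$.

*Step 2: a solution must reach the end of the chain.* Put $s=1/(3\sqrt{2K})$ and

$$x^\circ=\frac1{3\sqrt{Kd}}\Big(\sum_{t=1}^Kw_t+\frac{b_{\pi(K)}}{\sqrt2}\Big).$$

This Gaussian vector is independent of the masks and of the rows outside the chain. By Gaussian and chi-square tail bounds, the following statements hold except with probability $C(m+|\mathcal C|)\exp(-c\omega^2d)$, which is at most $0.05$ for small $c_1$:

- $x^\circ\in X$;
- all the vectors $a_i$, $b_i$, and $\nu_t$ have norm at most $3\sqrt d$;
- $\langle a_i,x^\circ\rangle/\sqrt d$ and $\langle b_i,x^\circ\rangle/\sqrt d$ are within $\omega/2$ of $s$ for $i\in\{\pi(0),\dots,\pi(K)\}$, and within $\omega/2$ of $0$ for all other $i$.

On this event the instance is admissible, $x^\circ$ is feasible, and $f_0^\star\le-s+\omega$.

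Let $x$ be an $\varepsilon$-solution. Then $\langle b_0,x\rangle/\sqrt d\ge s-2\omega$. Since $x\in X$,

$$|\langle b_{\pi(t-1)}-a_{\pi(t)},x\rangle|/\sqrt d=\sqrt2\,|\langle\mu_t,x\rangle|/\sqrt d\le6\omega.$$

Approximate feasibility gives $\langle a_{\pi(t)}-b_{\pi(t)},x\rangle/\sqrt d\le2\omega$. Summing along the chain, we obtain

$$\langle b_{\pi(K)},x\rangle\ge(s-10K\omega)\sqrt d\ge\tfrac18\sqrt{d/K}.\tag{15}$$

*Step 3: a change of measure.* Fix the internal randomness of the algorithm, and suppose that $Q\le qm/(100K)$. We may strengthen the oracle so that a query point $x$ for row $i$ reveals $\langle a_i,x\rangle$ and $\langle b_i,x\rangle$ separately. There are at most $2Q$ query points.

After round $t$ has been submitted, expose the instance in the following order.

1. Expose $\pi(t)$. Let $V_t$ be the span of the points queried for rows $\pi(t-1)$ and $\pi(t)$ in rounds before $t$.
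2. Expose the projections of $b_{\pi(t-1)}$ and $a_{\pi(t)}$ onto $V_t$.
3. Expose these two vectors completely.
4. Answer round $t$.

Let $P_0$ be the law under which $\pi$ is as before and all $a_i,b_i$ are independent standard Gaussian vectors. Under any law, write $\mu_t=(b_{\pi(t-1)}-a_{\pi(t)})/\sqrt2$. Let $\mathsf r_V>0$ be the density of the projection of a mask onto $V$, relative to the standard Gaussian law on $V$. Then $dP/dP_0=\prod_t\mathsf r_{\mathbb R^d}(\mu_t)$. Define

$$\frac{dP'}{dP_0}=\prod_{t=1}^K\frac{\mathsf r_{\mathbb R^d}(\mu_t)}{\mathsf r_{V_t}(P_{V_t}\mu_t)}.$$

Under $P_0$, given everything up to item 2 of round $t$, the component of $\mu_t$ orthogonal to $V_t$ is standard Gaussian. The $t$-th factor therefore has conditional mean one, and it is determined in item 3.

Consequently, $P'$ is a probability law whose density process changes only in item 3. Every other exposure has the same conditional law under $P'$ as under $P_0$. Finally,

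$$\frac{dP}{dP'}=\prod_{t=1}^K\mathsf r_{V_t}(P_{V_t}\mu_t).\tag{16}$$

*Step 4: the algorithm does not reach the end.* We bound three events under $P'$.

First, $\pi(t)$ is uniform among the unused indices after round $t$ has been submitted. At most $2Q/q$ rows have received more than $q$ query points by then. Except with probability $2KQ/(q(m-K))\le0.04$, each row $\pi(t)$, $t\ge1$, receives at most $q$ points in rounds $1,\dots,t$. In that case $\dim V_t\le2q$ for all $t$; note that $V_1=\{0\}$.

Second, orthonormalize the successive directions exposed for each vector in items 2 and 4. Each new coordinate is standard normal given the past. Since $\Pr(\chi^2_{2q}>8q)\le\exp(-q)$, the squares of the first $2q$ such coordinates sum to at most $8q$ for every vector, except with probability $(2m+1)\exp(-q)\le0.01$. Together with the first event, this gives $\|P_{V_t}\mu_t\|^2\le16q$ for all $t$.

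Third, when the output $\widehat x\in B_2^d$ is chosen, the unexposed component of $b_{\pi(K)}$ is standard Gaussian on its subspace. Its inner product with $\widehat x$ exceeds $3$ with probability less than $0.01$. On the first two events the exposed component has norm at most $\sqrt{8q}$. Hence

$$\langle b_{\pi(K)},\widehat x\rangle\le\sqrt{8q}+3<\tfrac18\sqrt{d/K}.$$

The three events hold together with $P'$-probability at least $0.94$. On their intersection, Lemma 4 and (16) give $dP/dP'\ge(1-\omega)^K\ge0.99$. Thus (15) fails for $\widehat x$ with $P$-probability at least $0.9$.

By Step 2, with probability at least $0.85$ the instance is admissible and the output is not an $\varepsilon$-solution. Averaging over the internal randomness contradicts the assumed success probability. Hence $Q>qm/(100K)$. □

### A.9 Justification of Proposition 3

Center the ball at the origin.

For the term $m\kappa^2$, take $f_0=-Mx_1$ and $f_i=Mx_1$, with additive $N(0,\sigma^2)$ noise. Adding $3\varepsilon$ to one constraint makes the two sets of $\varepsilon$-solutions disjoint. Each query to that constraint contributes $9\varepsilon^2/(2\sigma^2)$ to the Kullback–Leibler divergence of the transcripts. On the unshifted instance, every constraint must therefore receive $\Omega(\sigma^2/\varepsilon^2)$ queries in expectation.

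For the term $d\kappa^2$, Proposition 1 of [Duchi et al., 2015] gives expected error $\Omega(GD\min\{1,\sqrt{d/Q}\})$. Its hard instances are linear losses with Gaussian slopes of second moment $G^2$. The range of the mean loss has the same order as the error, so the bound also holds with constant probability.

Take $G=cM/\sqrt{\log(2dQ)}$ and condition the centered slope noise on having norm at most $M/4$. This preserves the mean and enforces Assumption 1. It changes the law of the transcript by an arbitrarily small constant.

For (b), rescale to $D=2$. Put $K=\lfloor\sqrt{L/(25\varepsilon)}\rfloor$, which we may assume is positive, and $\alpha=1/(12K^{3/2})$. Take random orthonormal vectors $e_1,\dots,e_K$. Let $f_0$ be $L\alpha$ times the Moreau envelope, with parameter $\alpha$, of

$$x\mapsto\max_{j\le K}\{\langle e_j,x\rangle-4\alpha j\}.$$

It is $L$-smooth and $M$-Lipschitz. Let all constraints be negative constants.

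If $|\langle e_j,x\rangle|\le\alpha$ for all $j\ge t$, then $f_0(x)$ depends only on $e_1,\dots,e_t$. By induction and concentration on the sphere, this condition holds with high probability for all queries of round $t$. After fewer than $K$ rounds, the output satisfies $|\langle e_K,\widehat x\rangle|\le\alpha$. Then $f_0(\widehat x)\ge-6KL\alpha^2$, whereas $f_0^\star\le-L\alpha/\sqrt K$. The difference is at least $L/(24K^2)>\varepsilon$.

## B Open questions and scope boundaries

1. The upper bounds require smooth sample functions. The nonsmooth part of the additive conjecture is not treated here.
2. On a ball, the depth in (2) is shown to be optimal when $L\ge M/D$. For smaller $L$, and in particular for affine functions, the optimal depth at additive work is not determined.
3. Below depth $\kappa^{2/3}$, Theorem 2 fixes the work only up to a polynomial in $\kappa$. We do not claim that the term $\sqrt m$, or the dependence on intermediate $r$, is sharp.
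4. The hard domain is a ball cut by exponentially many slabs. It is open whether boxes or other simple polytopes allow depth $\kappa^{1/2}$ at optimal work.
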